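\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vp}{\mathcal{V}}
\newcommand{\Mp}{\mathcal{M}}
\newcommand{\Tp}{\mathcal{T}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rT}{\operatorname{rank}_T}
\newcommand{\rC}{\operatorname{rank}_C}
\newcommand{\dotprod}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{note}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On Multilinear Format Representations of Symmetric Tensors and Alternating Least Squares}
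\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating least squares method needs a multilinear parametrisation,
and the usual parametrisations of symmetric low-rank tensors are not
multilinear. We ask how far the rank must be enlarged before some
multilinear map represents all real symmetric tensors of order $d$ and rank
$r$. The mode size is assumed to be large compared with $r$ and $d$. For the
Tucker rank, the optimal value is exactly $r+d-1$. For the canonical rank,
measured on a dense set of parameters, it is exactly $r+1$ if $d=2$, exactly
$r+2$ if $d=3$ and $r\ge3$, and between $(d-2)r$ and $2^{d-1}r$ if $d\ge4$.
Thus a bounded number of extra terms suffices precisely up to order three.
In the optimal format of order three, alternating least squares converges to
a stationary point whenever the parameters have an accumulation point whose
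cubic form has no linear factor.
\end{abstract}

{\bf Keywords}: tensor format, symmetric tensor, alternating least squares,
Waring rank, square-free polynomial.

{\bf MSC}: 15A69, 14N07, 65K05, 90C26.

\section{Introduction}

Symmetric tensors of low rank are used to approximate moments, cumulants and
polynomial maps in many variables. Let $\Vp$ be the space of real symmetric
tensors of order $d\ge2$ and mode size $n$. A typical task is to minimise
\begin{equation}\label{eq:f}
 f(v)=\frac{1}{\|b\|^2}\left[\frac12\dotprod{Av}{v}-\dotprod{b}{v}\right]
\end{equation}
over the tensors of low rank, where $A$ is a symmetric positive definite
operator on $\Vp$ and $0\neq b\in\Vp$.

Espig, Hackbusch and Khachatryan \cite{EHK} call an arbitrary multilinear map
\[
 U:P=P_1\times\dots\times P_L\to\Vp
\]
on finite-dimensional spaces a \emph{tensor format representation}, or
\emph{format} for short. The alternating least squares (ALS) method minimises
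$F=f\circ U$ over $P_1,\dots,P_L$ in turn, and each of these micro-steps is a
linear least squares problem. Their analysis uses nothing about $U$ except
multilinearity. This generality suggests a question about its scope.
\emph{Can the symmetric tensors of rank $r$ be described by a format? If not,
what is the smallest rank of a format that represents all of them?}
The parametrisation $\sum_i\lambda_i a_i^{\otimes d}$ has degree $d$ in $a_i$,
but this does not decide the matter. The number of parameter spaces and their
dimensions are unrestricted, and the parameters need not be factor vectors.

Existing methods deal with the repeated factors in other ways. One can ignore
the symmetry and hope to recover it in the limit \cite{CC,Kolda}, apply general
nonlinear optimisation \cite{Kolda}, solve nonlinear subproblems
\cite{LNG,TFS}, or use Jacobi rotations \cite{IAV}. One can also compose a
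standard format with the symmetrisation operator, see \cite{Hackbusch}. This
does give a format with symmetric values. For canonical rank $r$ it stores
$dr$ vectors, and polarisation bounds the symmetric rank of its values by
$2^{d-1}r$. We know of no earlier work on the optimal ranks, or of any lower
bound valid for all multilinear maps.

We show that, for formats of Tucker rank less than $n$, the question is
governed by square-free polynomials. This gives the following optimal ranks.
The canonical rank of a format is measured on a dense set of parameters.
\begin{center}
\begin{tabular}{llll}
\hline
rank notion & order & optimal rank of a format & assumption\\
\hline
Tucker & $d\ge2$ & $r+d-1$ & $n\ge r+d-1$\\
canonical & $d=2$ & $r+1$ & $n\ge r+1$\\
canonical & $d=3$ & $r+2$ & $n\ge r+2$, $r\ge3$\\
canonical & $d\ge4$ & between $R_0$ and $2^{d-1}r$ & $n\ge R_0$\\
\hline
\end{tabular}
\end{center}
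Here $R_0=(d-2)(r+d-3)+2$. The first two lines remain true if the tensors have
one further, unsymmetric mode, as in the INDSCAL model \cite{CC}. For order
three we obtain an exact ALS method with symmetric iterates that stores $r+1$
vectors instead of $3r$, and the rank bound drops from $4r$ to $r+2$. For
$d\ge4$ a bounded number of extra terms is impossible, but we do not determine
the optimal factor.

Several ingredients are known. The power sum identity in our cubic format is
due to Lee \cite{Lee}, and substitutions into elementary symmetric polynomials
were studied as a model of computation by Shpilka \cite{Shpilka}. The basis
in our Tucker format is that of Chung and Yao \cite{CY}. Its zeros are the
star configurations of algebraic geometry, cf.\ \cite{CGV}. Our lower bound
for the canonical rank uses the splitting theorem of Lovitz and Petrov
\cite{LP}. The convergence proof follows the \L{}ojasiewicz technique of
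\cite{AMA,XY,Uschmajew}. What is specific to the cubic format is that the rank
condition needed there and in \cite{EHK} holds automatically at every tensor
without a linear factor.

Section~\ref{sec:formats} constructs formats from square-free polynomials.
Section~\ref{sec:char} proves the converse, which is the main tool of the
article. The optimal ranks are derived in Section~\ref{sec:ranks}, and ALS in
the cubic format is analysed in Section~\ref{sec:conv}. Three explicit examples
are given in Section~\ref{sec:examples}.

\section{Symmetric Tensors and Square-Free Format Representations}\label{sec:formats}

We identify a symmetric tensor $v$ with the polynomial
$x\mapsto\dotprod{v}{x^{\otimes d}}$. It costs nothing to allow values in
$\R^K$. The case $K=1$ is that of symmetric tensors, and $K>1$ adds an
unsymmetric mode of size $K$. The integers $d\ge2$ and $K\ge1$ are fixed.

\begin{note}[$\Vp_n$, Restriction, Model]
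Let $\Vp_n$ be the space of homogeneous polynomial maps $\R^n\to\R^K$ of degree
$d$, called \emph{forms}, and put $\Vp:=\Vp_n$. A \emph{restriction} of a form
$v$ is a form $v\circ B$ with $B$ linear, not necessarily injective. The
\emph{model} with core $g\in\Vp_r$ is
\[
 \Mp(g):=\{\lambda\, g\circ B:\lambda\in\R,\ B\in\R^{r\times n}\}\subseteq\Vp .
\]
\end{note}

\begin{defn}[Ranks]
For $v\in\Vp_n$ let $\Np(v):=\{\eta\in\R^n:\partial_\eta v=0\}$. The
\emph{Tucker rank} is $\rT(v):=n-\dim\Np(v)$. The \emph{canonical rank} $\rC(v)$
is the least $R$ with $v=\sum_{i=1}^R\ell_i^d\,w_i$ for linear forms $\ell_i$
and vectors $w_i\in\R^K$. We write
\[
 \Tp_r:=\{v\in\Vp:\rT(v)\le r\},\qquad \Cp_r:=\{v\in\Vp:\rC(v)\le r\}.
\]
For a format $U:P\to\Vp$, the number $\rT(U)$ is the least $m$ with
$\range(U)\subseteq\Tp_m$. The number $\rC(U)$ is the least $R$ such that
$U^{-1}(\Cp_R)$ is dense in $P$.
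\end{defn}

The Tucker rank is the least number of linear forms in which $v$ can be
written. Hence $\rT(v)\le\rC(v)$, and neither rank increases under restriction.
Since $\rT(v)$ is the rank of the linear map $\eta\mapsto\partial_\eta v$, the
set $\Tp_m$ is closed. In particular $\rT(U)\le\rC(U)$. We use a dense set in
the definition of $\rC(U)$ because $\Cp_R$ is in general not closed.
Section~\ref{sec:ex3} gives a cubic format with a rank bound at every parameter.

A form is called \emph{square-free} if each of its monomials is a product of
$d$ distinct variables.

\begin{lemma}\label{lem:reduce}
A square-free form $h$ with $\rT(h)\le m$ is a restriction of a square-free
form in $m$ variables.
\end{lemma}
\begin{proof}
Choose a complement $E$ of $\Np(h)$ that is spanned by coordinate vectors. Then
$h|_E$ is square-free in at most $m$ variables, and $h$ is its composition with
the projection onto $E$ along $\Np(h)$. Unused variables may be added.
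\end{proof}

\begin{proposition}\label{prop:format}
Let $h=\sum_{|I|=d}c_I\prod_{i\in I}y_i\in\Vp_m$ be square-free. For pairs
$p_\mu=(\tau_\mu,\ell_\mu)$ of a real number and a linear form on $\R^n$, define
\begin{equation}\label{eq:Uh}
 U_h(p_1,\dots,p_m):=\sum_{|I|=d}c_I\prod_{j\notin I}\tau_j\prod_{i\in I}\ell_i .
\end{equation}
\begin{itemize}
\item[(i)] $U_h$ is a format with
$\Mp(h)\subseteq\range(U_h)\subseteq\overline{\Mp(h)}\subseteq\Tp_m$.
\item[(ii)] If all $\tau_\mu$ are nonzero, then $\rC(U_h(p))\le\rC(h)$.
\item[(iii)] If $\Hp\subseteq\Vp_m$ is a linear space of square-free forms, then
$U_\Hp(h,p_1,\dots,p_m):=U_h(p_1,\dots,p_m)$, $h\in\Hp$, is a format.
\end{itemize}
\end{proposition}
\begin{proof}
Each summand contains exactly one of $\tau_\mu$ and $\ell_\mu$, and it is linear
in $h$. If all $\tau_\mu$ are nonzero, then
$U_h(p)=\tau_1\cdots\tau_m\,h(\ell_1/\tau_1,\dots,\ell_m/\tau_m)$. These
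parameters are dense, and their values are exactly the elements of $\Mp(h)$.
\end{proof}

\section{Characterisation of Representable Models}\label{sec:char}

Let $U:P\to\Vp$ be an arbitrary format. After choosing bases of
$P_1,\dots,P_L$ we have $P=\R^N$, and $U$ has degree at most one in each
coordinate. We shall find a square-free form in the Taylor expansion of
$U(p)(\eta)$ with respect to the parameter $p$. Put
\[
 \Omega:=\{p\in P:\rT(U(p))=\rT(U)\}.
\]
This set is open and dense, because its complement is a proper subset defined
by the vanishing of minors.

\begin{lemma}\label{lem:taylor}
Let $p\in\Omega$ and $\eta\in\Np(U(p))$. There is a linear map
$J:\R^N\to\R^n$ such that
\begin{equation}\label{eq:taylor}
 U(p+\delta)(\eta)=U(p)(J\delta)+O(\|\delta\|^{d+1}).
\end{equation}
The form $U(p)\circ J$ is square-free.
\end{lemma}
\begin{proof}
For $q\in\Omega$ let $\pi(q)$ be the orthogonal projection onto
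$\Np(U(q))^\perp$. It depends smoothly on $q$, since $\Np(U(q))$ is the kernel
of a polynomial matrix of constant rank. We have $U(q)=U(q)\circ\pi(q)$ and
$\pi(p)\eta=0$. Therefore $\pi(p+\delta)\eta=J\delta+O(\|\delta\|^2)$ for a
linear map $J$, and
\[
 U(p+\delta)(\eta)=U(p+\delta)\big(J\delta+O(\|\delta\|^2)\big).
\]
Homogeneity of degree $d$ gives (\ref{eq:taylor}). The left side is a
polynomial of degree at most one in each coordinate of $\delta$. Hence so is its
homogeneous part of degree $d$, which is $U(p)\circ J$.
\end{proof}

The tensors that we want to represent may have a smaller rank than $U$. Their
parameters then lie outside $\Omega$, where $\pi$ is not continuous and $J$ may
blow up. The Taylor coefficients in (\ref{eq:taylor}) remain continuous, and this
is enough.

\begin{theorem}\label{thm:structure}
Let $g\in\Vp_r$ with $r\le n$. Let $U$ be a format with $\rT(U)<n$ and
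$\Mp(g)\subseteq\range(U)$, and let $D\subseteq P$ be dense. Then there are
$p^k\in D$ and square-free restrictions $h_k\in\Vp_N$ of $U(p^k)$ such that
$h:=\lim_{k\to\infty}h_k$ exists and $g$ is a restriction of $h$.
\end{theorem}
\begin{proof}
The real algebraic set
\[
 \{(p,B)\in P\times\R^{r\times n}:U(p)=g\circ B\}
\]
projects onto $\R^{r\times n}$. It is a finite union of smooth manifolds
\cite[Section 2.9]{BCR}. By Sard's theorem, the projection is a submersion at
some point of one of them. Consequently there are a nonempty open set
$O\subseteq\R^{r\times n}$ and a smooth map $s:O\to P$ with
\begin{equation}\label{eq:section}
 U(s(B))=g\circ B\qquad(B\in O).
\end{equation}
Fix a surjective $B_0\in O$ and set $p^*:=s(B_0)$.

Choose $p^k\in D\cap\Omega$ with $p^k\to p^*$. Since $\rT(U)<n$, there are unit
vectors $\eta_k\in\Np(U(p^k))$. After passing to a subsequence, they converge to
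a unit vector $\eta\in\Np(g\circ B_0)$. Let $h_k$ be the homogeneous part of
degree $d$ of the polynomial $\delta\mapsto U(p^k+\delta)(\eta_k)$. By
Lemma~\ref{lem:taylor}, $h_k$ is a square-free restriction of $U(p^k)$, and all
parts of lower degree vanish. The coefficients of this polynomial depend
continuously on $(p^k,\eta_k)$. Hence $h_k$ converges to a form $h$ with
\begin{equation}\label{eq:limit}
 U(p^*+\delta)(\eta)=h(\delta)+O(\|\delta\|^{d+1}).
\end{equation}

As $B_0$ is surjective, $\eta\in\Np(g\circ B_0)$ implies $B_0\eta\in\Np(g)$. Let
$x\in\R^r$ and $B_\varepsilon:=B_0+\varepsilon x\eta^T$. For small
$\varepsilon$, Eq.~(\ref{eq:section}) gives
\[
 U(s(B_\varepsilon))(\eta)=g(B_0\eta+\varepsilon x)=\varepsilon^dg(x).
\]
On the other hand, $s(B_\varepsilon)=p^*+\varepsilon Gx+O(\varepsilon^2)$ with the
linear map $Gx:=s'(B_0)(x\eta^T)$. By (\ref{eq:limit}), the left side equals
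$\varepsilon^dh(Gx)+O(\varepsilon^{d+1})$. Thus $g=h\circ G$.
\end{proof}

\begin{corollary}\label{cor:char}
Let $g\in\Vp_r$, $r\le n$, and $1\le m<n$. There is a format $U$ with
$\Mp(g)\subseteq\range(U)\subseteq\Tp_m$ if and only if $g$ is a restriction of
a square-free form in $m$ variables.
\end{corollary}
\begin{proof}
The limit $h$ in Theorem~\ref{thm:structure} is square-free and has Tucker rank
at most $m$, since both conditions are closed. Now apply
Lemma~\ref{lem:reduce}. The converse is Proposition~\ref{prop:format}(i).
\end{proof}

\begin{corollary}\label{cor:exact}
Let $g\in\Vp_r$ with $\rT(g)=r<n$. There is a format $U$ with
$\Mp(g)\subseteq\range(U)\subseteq\overline{\Mp(g)}$ if and only if $g$ is
square-free in a suitable basis of $\R^r$.
\end{corollary}
\begin{proof}
If $U$ exists, Corollary~\ref{cor:char} with $m=r$ gives $g=h\circ G$ with
$h\in\Vp_r$ square-free. The map $G$ is invertible because $\rT(g)=r$.
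Conversely, if $g=h\circ G$ with such $h$ and $G$, then $\Mp(g)=\Mp(h)$ and we
take $U=U_h$.
\end{proof}

\section{Optimal Ranks of Format Representations}\label{sec:ranks}

We begin with the Tucker rank, for which the answer is complete.

\begin{theorem}\label{thm:tucker}
Let $d\ge2$, $K\ge1$ and $1\le r\le n$. The least value of $\rT(U)$ among all
formats with $\Tp_r\subseteq\range(U)$ is $\min\{n,\,r+d-1\}$.
\end{theorem}
\begin{proof}
The linear format $U(v)=v$ has rank at most $n$. Now let $m=r+d-1$, and choose
linear forms $\ell_1,\dots,\ell_m$ on $\R^r$ of which any $r$ are independent. A
product of at most $d-1$ of them leaves at least $r$ unused, and the unused ones
span all linear forms. By induction on $j\le d$, the products of $j$ distinct
$\ell_i$ span the scalar forms of degree $j$. Hence every $g\in\Vp_r$ is a
restriction of a square-free form in $m$ variables. If $\Hp$ is the space of
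all square-free forms in $\Vp_m$, then
$\Tp_r\subseteq\range(U_\Hp)\subseteq\Tp_m$.

Suppose that a format of rank less than $\min\{n,r+d-1\}$ represents $\Tp_r$.
Apply Corollary~\ref{cor:char} and consider the first component. Every scalar
form $g$ of degree $d$ on $\R^r$ can then be written as
\[
 g=\sum_{|I|=d}c_I\prod_{i\in I}\ell_i
\]
with some linear forms $\ell_1,\dots,\ell_{r+d-2}$. For $r=1$ the sum is empty,
which is absurd. Let $r\ge2$. Wherever $r-1$ of the $\ell_i$ vanish, each product
has a vanishing factor, so $g=0$. Wherever $r$ of them vanish, each product has
two vanishing factors, so $g'=0$.

If $d$ is even, take $g(x)=\|x\|^d$. A nonzero common zero of
$\ell_1,\dots,\ell_{r-1}$ gives a contradiction. If $d$ is odd, take
$g(x)=x_1\|x\|^{d-1}$. Then $\partial_1g(x)>0$ for $x\ne0$, so
$\ell_1,\dots,\ell_r$ are independent. The vectors of the dual basis are zeros of
$g$. Hence they all lie in the hyperplane $x_1=0$, which is again a
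contradiction.
\end{proof}

\begin{remark}
The square-free core in $r+d-1$ variables has $K\binom{r+d-1}{d}=\dim\Vp_r$
coefficients. The optimal format therefore has a core of exactly the same size
as the usual symmetric Tucker decomposition of rank $r$.
\end{remark}

We turn to the canonical rank. A family of nonzero vectors \emph{splits} if it
can be divided into two nonempty subfamilies whose spans meet only in $0$. We
need the following result of Lovitz and Petrov \cite[Theorem 4]{LP}. If a
family of at least two nonzero tensors $x_{i,1}\otimes\dots\otimes x_{i,s}$ does
not split, then
\begin{equation}\label{eq:split}
 \dim\Span\{x_{i,1}\otimes\dots\otimes x_{i,s}\}_i\ \ge\
 1+\sum_{j=1}^s\big(\dim\Span\{x_{i,j}\}_i-1\big).
\end{equation}
It is stated there for $s\ge2$, and it is trivial for $s=1$.

\begin{lemma}\label{lem:waring}
Let $K=1$, $d\ge3$ and $r\ge1$. Suppose that a square-free form $h$ has a
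restriction $g\in\Vp_r$ with $g'(x)\ne0$ for all $x\ne0$. Then
\[
 \rC(h)\ge(d-2)(r+d-3)+2 .
\]
\end{lemma}
\begin{proof}
Let $h=\sum_{i=1}^Rc_i\ell_i^d$ be a shortest decomposition. Since
$\partial_j^2h=0$, we have
\begin{equation}\label{eq:relation}
 \sum_{i=1}^Rc_i(\partial_j\ell_i)^2\,\ell_i^{d-2}=0\qquad\text{for all }j.
\end{equation}
Split the family $(\ell_i^{d-2})_i$ as long as possible. This yields index sets
$I_1,\dots,I_t$ whose subfamilies do not split and whose spans form a direct
sum. Relation (\ref{eq:relation}) then holds on each $I_\alpha$ separately. Thus
$h_\alpha:=\sum_{i\in I_\alpha}c_i\ell_i^d$ is square-free, and it is nonzero
because $R$ is minimal. The relation on $I_\alpha$ is nontrivial for some $j$, so
the subfamily is linearly dependent. With
$m_\alpha:=\dim\Span\{\ell_i:i\in I_\alpha\}$, inequality (\ref{eq:split}) gives
\begin{equation}\label{eq:component}
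 |I_\alpha|\ge(d-2)(m_\alpha-1)+2 .
\end{equation}

By Lemma~\ref{lem:reduce}, $h_\alpha$ is a square-free polynomial in $m_\alpha$
linear forms, and in particular $m_\alpha\ge d$. Its gradient is zero wherever
$m_\alpha-d+2$ of these forms vanish. Hence $h'$ vanishes on a linear subspace of
codimension at most $\sum_\alpha(m_\alpha-d+2)$. The same is true of $g'$, so
this sum is at least $r$. Summing (\ref{eq:component}), we obtain
\[
 R\ge(d-2)\sum_{\alpha=1}^t(m_\alpha-d+2)+t\big[(d-2)(d-3)+2\big]
 \ge(d-2)(r+d-3)+2.\qedhere
\]
\end{proof}

For $d=3$ the bound is attained by the elementary symmetric polynomial
$e_3=\sum_{i<j<k}y_iy_jy_k$.

\begin{lemma}[Cubic Format]\label{lem:cubic}
Let $K=1$, $d=3$, $r\ge3$, and let $U=U_{e_3}$ be the format (\ref{eq:Uh}) with
$m=r+1$. Then $\Cp_r\subseteq\range(U)$, and $\rC(U(p))\le r+2$ whenever all
$\tau_\mu$ are nonzero.
\end{lemma}
\begin{proof}
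For linear forms $q_1,\dots,q_m$ put $\sigma:=\sum_\mu q_\mu$ and
$z_\mu:=2q_\mu-\sigma$. We have
\[
 \sum_\mu z_\mu^3=(6-m)\sigma^3-12\sigma\sum_\mu q_\mu^2+8\sum_\mu q_\mu^3,
 \qquad
 6e_3(q)=\sigma^3-3\sigma\sum_\mu q_\mu^2+2\sum_\mu q_\mu^3 .
\]
This gives Lee's identity $24e_3(q)=(m-2)\sigma^3+\sum_\mu z_\mu^3$, see
\cite{Lee}. Since $Z:=\sum_\mu z_\mu=-(r-1)\sigma$, the map $q\mapsto z$ is
invertible, and
\begin{equation}\label{eq:lee}
 24\,e_3(q)=\sum_{\mu=1}^{r+1}z_\mu^3-(\kappa Z)^3,\qquad
 \kappa:=(r-1)^{-2/3}\in(0,1).
\end{equation}
The rank bound follows from Proposition~\ref{prop:format}(ii). Every
$v\in\Cp_r$ is a sum $a_1^3+\dots+a_r^3$ of cubes of linear forms. Choose
\begin{equation}\label{eq:choice}
 z_i=24^{1/3}a_i\quad(i\le r),\qquad
 z_{r+1}=\frac{\kappa}{1-\kappa}(z_1+\dots+z_r).
\end{equation}
Then $z_{r+1}=\kappa Z$. The last two cubes in (\ref{eq:lee}) cancel, and
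$e_3(q)=v$.
\end{proof}

\begin{theorem}\label{thm:canonical}
Let $1\le r\le n$, and let $\rho$ be the least value of $\rC(U)$ among all
formats with $\Cp_r\subseteq\range(U)$.
\begin{itemize}
\item[(i)] If $d=2$, $K\ge1$ and $n\ge r+1$, then $\rho=r+1$.
\item[(ii)] If $d=3$, $K=1$, $r\ge3$ and $n\ge r+2$, then $\rho=r+2$.
\item[(iii)] If $d\ge3$ and $K=1$, then
$\min\{n,\,(d-2)(r+d-3)+2\}\le\rho\le2^{d-1}r$.
\end{itemize}
\end{theorem}
\begin{proof}
(i): The sign vectors span $\R^{r+1}$, so there is an invertible matrix
$H\in\{\pm1\}^{(r+1)\times(r+1)}$. Consider the linear space $\Hp$ of forms
\[
 h(y)=\sum_{i=1}^{r+1}(Hy)_i^2\,w_i,\qquad w_1+\dots+w_{r+1}=0 .
\]
The coefficient of $y_j^2$ is $\sum_iw_i=0$, so these forms are square-free. By
Proposition~\ref{prop:format}, $\rC(U_\Hp)\le r+1$. The vectors $w_1,\dots,w_r$
are arbitrary. The substitution $Hy=(\ell_1,\dots,\ell_r,0)^T$ therefore shows
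that $\Cp_r\subseteq\range(U_\Hp)$. If $\rho\le r$, Corollary~\ref{cor:char}
would make $x_1^2+\dots+x_r^2$ square-free in some basis of $\R^r$. This is
impossible for a definite form.

(iii): The symmetrised canonical format
$\sum_{j=1}^r\prod_{\mu=1}^d\ell_{\mu,j}$ represents $\Cp_r$. By the polarisation
identity, each product is a linear combination of the $2^{d-1}$ powers
$(\ell_{1,j}\pm\ell_{2,j}\pm\dots\pm\ell_{d,j})^d$. This is the upper bound.

For the lower bound, let $U$ represent $\Cp_r$ with $R:=\rC(U)<n$. Apply
Theorem~\ref{thm:structure} to $g=x_1^d+\dots+x_r^d$ and $D=U^{-1}(\Cp_R)$. We get
square-free forms $h_k$ with $\rC(h_k)\le R$ and a linear map $G$ with
$h_k\circ G\to g$. The gradient of $g$ has no zero on the unit sphere. The same
holds for $h_k\circ G$ when $k$ is large, and Lemma~\ref{lem:waring} gives the
bound on $R$.

(ii): Combine (iii) with Lemma~\ref{lem:cubic}.
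\end{proof}

\begin{remark}
The constructions above work for every $n$. Only the lower bounds depend on the
mode size. For $d\ge4$ and $n$ large, (iii) shows that $\rho-r$ is unbounded in
$r$. We leave open whether the optimal factor $\rho/r$, for large $r$, grows
polynomially or exponentially in $d$.
\end{remark}

Some assumption on $n$ is necessary, since $\Cp_r=\Vp$ for large $r$. The need for
at least one extra term, however, persists far beyond $r<n$ when $d\ge4$.

\begin{proposition}\label{prop:over}
Let $K=1$, $s=\lfloor d/2\rfloor$ and $1\le r<\binom{n+s-1}{s}$. Every format with
$\Cp_r\subseteq\range(U)$ has $\rC(U)>r$.
\end{proposition}
\begin{proof}
Let $Q$ be the space of scalar forms of degree $s$ on $\R^n$. To $v\in\Vp$ we
assign the quadratic form $\Lambda_v(q):=\dotprod{v}{x_1^{d-2s}q^2}$ on $Q$. For
$v=a^{\otimes d}$ it equals $a_1^{d-2s}q(a)^2$. If $\rC(U)\le r$, then by
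continuity $\Lambda_{U(p)}$ has rank at most $r$ for all $p$.

Choose $r$ points with positive first coordinate whose evaluation functionals on
$Q$ are independent. Let $U(p^*)$ be the sum of their $d$-th tensor powers. Then
$\Lambda_{U(p^*)}$ has $r$ positive eigenvalues, and so $\Lambda_{U(p)}$ is
positive semidefinite for $p$ near $p^*$. Since $r<\dim Q$, there is $q\ne0$ with
$\Lambda_{U(p^*)}(q)=0$. The polynomial $p\mapsto\Lambda_{U(p)}(q)$ has a local
minimum at $p^*$. It has degree at most one in each coordinate, so it is
harmonic and therefore identically zero. As $\Cp_1\subseteq\range(U)$, we get
$a_1^{d-2s}q(a)^2=0$ for all $a$, a contradiction.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

In this section $U$ is the cubic format of Lemma~\ref{lem:cubic}, and
$F=f\circ U$ with $f$ from (\ref{eq:f}). The $\mu$-th micro-step minimises $f$ on
the range of the linear map
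\[
 W_\mu(\tau,\ell):=U(p_1,\dots,p_{\mu-1},(\tau,\ell),p_{\mu+1},\dots,p_m)
 =\tau u_\mu+\ell\,w_\mu .
\]
Here $u_\mu$ is a cubic and $w_\mu$ is a quadratic form, both independent of
$p_\mu$. The general theory in \cite{EHK} obtains critical accumulation points
from boundedness and a condition on the ranks of the $W_\mu$. It obtains
convergence from boundedness and an isolated accumulation point. In the cubic
format, a simple property of the represented tensor replaces both the rank
condition and the isolation. Factors are understood over $\R$, and the zero form
counts as having a linear factor.

\begin{lemma}\label{lem:injective}
If $U(p)$ has no linear factor, then all $\tau_\mu$ are nonzero and all $W_\mu$
are injective at $p$.
\end{lemma}
\begin{proof}
We have $U(p)=\tau_\mu u_\mu+\ell_\mu w_\mu$, so $\tau_\mu\ne0$ for every $\mu$.
Fix $\mu$ and put $y_j=\ell_j/\tau_j$. Then $w_\mu$ is a nonzero multiple of
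\[
 \Big(\sum_{j\ne\mu}y_j\Big)^2-\sum_{j\ne\mu}y_j^2 .
\]
If $w_\mu=0$, each $y_j$ with $j\ne\mu$ vanishes wherever their sum does. They
are then multiples of one linear form, and $U(p)=\tau_\mu u_\mu$ is a cube. This
is excluded, so $w_\mu\ne0$.

Now let $\tau u_\mu+\ell w_\mu=0$. If $\tau\ne0$, then
$U(p)=(\ell_\mu-\tau_\mu\ell/\tau)\,w_\mu$ has a linear factor. Hence $\tau=0$, and
$w_\mu\ne0$ gives $\ell=0$.
\end{proof}

An exact rank-$r$ tensor is represented in (\ref{eq:choice}) by two cubes that
cancel. The next lemma shows that this does not make the representation
degenerate.

\begin{lemma}\label{lem:immersion}
Let $r\ge4$, let $a_1,\dots,a_r$ be linearly independent, and let $q^*$ be
determined by (\ref{eq:choice}). The derivative of $q\mapsto e_3(q)$ at $q^*$ is
injective.
\end{lemma}
\begin{proof}
We differentiate (\ref{eq:lee}) with respect to $z$ and use $z_{r+1}=\kappa Z$. A
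tuple of linear forms $(\delta_1,\dots,\delta_{r+1})$ in the kernel satisfies
\[
 \sum_{i=1}^r\delta_iz_i^2+\lambda Z^2=0,\qquad
 \lambda:=\kappa^2\delta_{r+1}-\kappa^3\sum_{\mu=1}^{r+1}\delta_\mu .
\]
Choose coordinates with $x_i=z_i$ for $i\le r$, and write
$\lambda=\sum_k\lambda_kx_k$. The form $Z$ is a nonzero multiple of
$x_1+\dots+x_r$. Square-free monomials occur only in $\lambda Z^2$. Their
coefficients give $\lambda_k=0$ for $k>r$, and
$\lambda_i+\lambda_j+\lambda_k=0$ for $i<j<k\le r$. As $r\ge4$, it follows that
$\lambda=0$. The monomials $x_kx_i^2$ are pairwise distinct, so
$\delta_1=\dots=\delta_r=0$. Finally $0=\lambda=\kappa^2(1-\kappa)\delta_{r+1}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $p^k$ be the parameters after $k$ complete ALS sweeps in the cubic format,
and let $v_k=U(p^k)$.
\begin{itemize}
\item[(i)] If $(p^k)$ has an accumulation point $p^*$ such that $U(p^*)$ has no
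linear factor, then $p^k\to p^*$, $F'(p^*)=0$ and $\rC(U(p^*))\le r+2$.
\item[(ii)] Let $r\ge4$ and $A^{-1}b=a_1^3+\dots+a_r^3$ with linearly independent
$a_i$. Let $p^*_\mu=(1,q^*_\mu)$ with $q^*$ from Lemma~\ref{lem:immersion}. For
every initial guess close enough to $p^*$, the energy error
$\|v_k-A^{-1}b\|_A$ converges to zero at least Q-linearly.
\end{itemize}
\end{theorem}
\begin{proof}
In (ii), the gradient of $x_1^3+\dots+x_r^3$ has no nonzero zero in
$\mathbb{C}^r$. A linear and a quadratic form in $r\ge3$ variables have a nonzero
common complex zero, where the gradient of their product vanishes. So $U(p^*)$
has no linear factor in this case either.

In both cases the numbers $\gamma_k:=F(p^k)-F(p^*)$ are nonnegative and
nonincreasing. By Lemma~\ref{lem:injective}, the smallest singular values of all
$W_\mu$ are bounded away from zero on a ball $\mathcal B$ of radius
$2\varepsilon$ about $p^*$. A micro-step $\Delta$ that starts in $\mathcal B$
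decreases $F$ by
\[
 \frac{\|W_\mu\Delta\|_A^2}{2\|b\|^2}\ge c_1\|\Delta\|^2 .
\]
If $\|p^k-p^*\|\le\varepsilon$ and $\gamma_k$ is small enough, the whole next
sweep therefore stays in $\mathcal B$. The $\mu$-th partial gradient vanishes after
the $\mu$-th micro-step, and $F'$ is Lipschitz continuous on $\mathcal B$. Hence
\begin{equation}\label{eq:descent}
 \gamma_k-\gamma_{k+1}\ge c_1\|p^{k+1}-p^k\|^2,\qquad
 \|F'(p^k)\|\le c_2\|p^{k+1}-p^k\| .
\end{equation}
Since $F$ is a polynomial, $\mathcal B$ can be chosen so small that the
\L{}ojasiewicz inequality $|F-F(p^*)|^{1-\theta}\le c_3\|F'\|$ holds on it for
some $\theta\in(0,1)$, see \cite{AMA}. For $\gamma_k>0$, concavity and
(\ref{eq:descent}) give
\[
 \gamma_k^\theta-\gamma_{k+1}^\theta\ge\theta\gamma_k^{\theta-1}(\gamma_k-\gamma_{k+1})
 \ge\frac{\theta c_1}{c_2c_3}\|p^{k+1}-p^k\| .
\]
For $\gamma_k=0$ we have $p^{k+1}=p^k$. Suppose that $p^{k_0}$ is sufficiently
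close to $p^*$, so that $\gamma_{k_0}$ is small as well. By induction, all later
iterates stay within distance $\varepsilon$ of $p^*$, and
\[
 \sum_{k\ge k_0}\|p^{k+1}-p^k\|\le\frac{c_2c_3}{\theta c_1}\,\gamma_{k_0}^\theta .
\]

(i): Such a $k_0$ exists, so the sequence converges, necessarily to $p^*$. By
(\ref{eq:descent}) we have $F'(p^*)=0$. The rank bound follows from
Lemmas~\ref{lem:cubic} and~\ref{lem:injective}.

(ii): Here we may take $k_0=0$. Near $p^*$ we have $U(p)=e_3(q)$ with
$q_\mu=(\tau_1\cdots\tau_m)^{1/3}\ell_\mu/\tau_\mu$, and $p\mapsto q$ is a
submersion. The gradient of $f$ vanishes at $e_3(q^*)$. By
Lemma~\ref{lem:immersion}, the Hessian of $f\circ e_3$ at $q^*$ is therefore
positive definite. It follows that $F-F(p^*)\le c_4\|F'\|^2$ on $\mathcal B$,
provided the ball was chosen small enough. With (\ref{eq:descent}) we obtain
$\gamma_k-\gamma_{k+1}\ge c_1\gamma_k/(c_2^2c_4)$. Since
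$2\|b\|^2\gamma_k=\|v_k-A^{-1}b\|_A^2$, the assertion follows.
\end{proof}

\begin{corollary}
Suppose that $(p^k)$ is bounded and that some $f(v_k)$ is smaller than the infimum
of $f$ over the cubics with a linear factor. Then $(p^k)$ converges to a
stationary point of $F$. The limit tensor and all iterates from $v_k$ on have
canonical rank at most $r+2$.
\end{corollary}
\begin{proof}
By monotonicity, no later iterate and no accumulation point of the tensors has a
linear factor. Apply Theorem~\ref{thm:conv}(i) and Lemmas~\ref{lem:cubic}
and~\ref{lem:injective}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1}
Consider the INDSCAL core $g(x)=\sum_{i=1}^rx_i^2w_i$ with nonzero $w_i\in\R^K$
and $r<n$. It is square-free in a basis $\xi_1,\dots,\xi_r$ exactly when
$g(\xi_j)=0$ for all $j$. In that case the positive numbers
$\lambda_i=\sum_j\xi_{j,i}^2$ satisfy $\sum_i\lambda_iw_i=0$. Conversely, given
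such numbers, the vectors $(\pm\sqrt{\lambda_1},\dots,\pm\sqrt{\lambda_r})$ are
zeros of $g$ and span $\R^r$. By Corollary~\ref{cor:exact}, a format between
$\Mp(g)$ and its closure exists if and only if $0$ is a combination of the $w_i$
with strictly positive coefficients. For $K=1$ this says that symmetric matrices
of a given rank $r<n$ and inertia admit such a format exactly in the indefinite
case.

\subsection{Example 2}
For $r=9$ we have $\kappa=1/4$, and Lemma~\ref{lem:cubic} gives an identity with
rational coefficients. With $s=a_1+\dots+a_9$,
\[
 a_1^3+\dots+a_9^3=3\,e_3\Big(a_1-\frac s6,\ \dots,\ a_9-\frac s6,\ \frac s6\Big).
\]
ALS can vary the ten arguments on the right one at a time. Whatever values they
take, the result is a sum of eleven cubes. By Theorem~\ref{thm:canonical}, no
format that represents $\Cp_9$ achieves ten cubes when $n\ge11$.

\subsection{Example 3}\label{sec:ex3}
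At the cost of two more terms, the rank bound for $d=3$, $K=1$ can be made to
hold at every parameter. Let $r\ge6$, $r_1=\lfloor r/2\rfloor$ and
$r_2=\lceil r/2\rceil$. Let $U_1,U_2$ be the cubic formats for $r_1,r_2$ with
separate parameters, and let $t_1,t_2$ be the products of their scalar
parameters $\tau_\mu$. Then
\[
 U:=t_2U_1+t_1U_2
\]
is a format that represents $\Cp_r$. If $t_1t_2\ne0$, its value has canonical
rank at most $r+4$. If $t_i=0$, the value is a multiple of the value of $U_i$,
which is then a linear form $\ell$ times a quadratic form of rank at most $r_i$.
Diagonalise the quadratic form and use
$6\ell y^2=(\ell+y)^3+(\ell-y)^3-2\ell^3$. This gives rank at most
$2r_i+1\le r+2$. Hence
\[
 \Cp_r\subseteq\range(U)\subseteq\Cp_{r+4}.
\]

\begin{thebibliography}{99}

\bibitem{AMA}
P.-A. Absil, R. Mahony, and B. Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
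\emph{SIAM J. Optim.}, 16, 2005.

\bibitem{BCR}
J. Bochnak, M. Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CGV}
E. Carlini, E. Guardo, and A. Van Tuyl.
Star configurations on generic hypersurfaces.
\emph{J. Algebra}, 407, 2014.

\bibitem{CC}
J. D. Carroll and J.-J. Chang.
Analysis of individual differences in multidimensional scaling via an $N$-way
generalization of ``Eckart--Young'' decomposition.
\emph{Psychometrika}, 35, 1970.

\bibitem{CY}
K. C. Chung and T. H. Yao.
On lattices admitting unique Lagrange interpolations.
\emph{SIAM J. Numer. Anal.}, 14, 1977.

\bibitem{EHK}
M. Espig, W. Hackbusch, and A. Khachatryan.
On the convergence of alternating least squares optimisation in tensor format
representations. arXiv:1506.00062, 2015.

\bibitem{Hackbusch}
W. Hackbusch.
On the representation of symmetric and antisymmetric tensors.
In \emph{Contemporary Computational Mathematics}. Springer, 2018.

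\bibitem{IAV}
M. Ishteva, P.-A. Absil, and P. Van Dooren.
Jacobi algorithm for the best low multilinear rank approximation of symmetric
tensors. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.

\bibitem{Kolda}
T. G. Kolda.
Numerical optimization for symmetric tensor decomposition.
\emph{Math. Program.}, 151, 2015. arXiv:1410.4536.

\bibitem{Lee}
H. Lee.
Power sum decompositions of elementary symmetric polynomials.
\emph{Linear Algebra Appl.}, 492, 2016. arXiv:1508.05235.

\bibitem{LNG}
N. Li, C. Navasca, and C. Glenn.
Iterative methods for symmetric outer product tensor decomposition.
\emph{Electron. Trans. Numer. Anal.}, 44:124--139, 2015.

\bibitem{LP}
B. Lovitz and F. Petrov.
A generalization of Kruskal's theorem on tensor decomposition.
\emph{Forum Math. Sigma}, 11, 2023. Numbering as in arXiv:2103.15633.

\bibitem{Shpilka}
A. Shpilka.
Affine projections of symmetric polynomials.
\emph{J. Comput. System Sci.}, 65, 2002.

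\bibitem{TFS}
P.-H. Tsai, P. Fischer, and E. Solomonik.
Accelerating Galerkin reduced-order models for turbulent flows with tensor
decomposition. arXiv:2311.03694, 2023.

\bibitem{Uschmajew}
A. Uschmajew.
A new convergence proof for the higher-order power method and generalizations.
\emph{Pac. J. Optim.}, 11, 2015. arXiv:1407.4586.

\bibitem{XY}
Y. Xu and W. Yin.
A block coordinate descent method for regularized multiconvex optimization with
applications to nonnegative tensor factorization and completion.
\emph{SIAM J. Imaging Sci.}, 6, 2013.

\end{thebibliography}
\end{document}
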